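# A SHORT PROOF OF THE CONSISTENCY OF GRID FOR VARIABLE SELECTION AND STRUCTURE DISCOVERY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Giordano, Lahiri and Parrella (2020), according to which their GRID method recovers the relevant covariates of a nonparametric regression, their linear or nonlinear type and their interactions. The proof uses two deterministic bounds for the empirical likelihood ratio, one maximal inequality and three one-dimensional integrals. It expands neither the regression function nor a Lagrange multiplier, and it needs only a finite error variance. We impose a boundary condition on the kernel window that is missing from the published statement, and we show that the statement is false without it. We also show that the published moment condition on the kernel bounds the dimension, except for the uniform kernel, where the method fails. Once the unneeded kernel factors are deleted from the estimating functions, the same proof gives consistency in every polynomial dimension.

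*MSC2020 subject classifications.* Primary 62G08, 62G20; secondary 62G10.

*Key words and phrases.* Empirical likelihood, maximal inequality, structure discovery, variable selection.

## 1. Introduction

A regression on many covariates becomes tractable once one knows which covariates matter and which of them act together. In the nonparametric setting, the RODEO of Lafferty and Wasserman (2008) addresses the first question by differentiating a local linear estimator with respect to its bandwidths. Bertin and Lecué (2008) and Comminges and Dalalyan (2012) select variables through penalized local fits and empirical Fourier coefficients, respectively. Chang, Tang and Wu (2013, 2016) screen covariates by marginal empirical likelihood (EL) tests, which they analyze by large deviation methods under exponential-type tail conditions.

Giordano, Lahiri and Parrella (2020), hereafter GLP, address both questions by applying EL tests to bandwidth derivatives. Their model is

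$$Y_t=m(X_t)+\varepsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$

where the pairs $(X_t,\varepsilon_t)$ are i.i.d., $X_t\in(0,1)^d$, and $\varepsilon_t$ is independent of $X_t$ with mean zero and variance $\sigma^2\in(0,\infty)$. Both $d$ and $m$ may depend on $n$, while the error law is fixed. Write $\partial_j=\partial/\partial x_j$. The relevant, nonlinear, linear and irrelevant covariates form the sets

$$R=\{j:\partial_jm\not\equiv0\},\quad C=\{j:\partial_j^2m\not\equiv0\},\quad A=R\setminus C,\quad U=R^c.$$

The interaction set of $j\in R$ is $I^j=\{j\}\cup\{i:\partial_i\partial_jm\not\equiv0\}\subset R$. Theorem 3 of GLP, their main result, states that GRID finds all these sets with probability tending to one.

GLP reach this result through two preliminary theorems, based on Taylor expansions of the means of the estimating functions, and through the Lagrange multiplier form of the EL ratio. The proof given here has three parts.

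(a) Under a null hypothesis, the EL optimization need not be solved. It is enough to give one weight to all positive observations and another to the rest. Under an alternative, the arithmetic–geometric mean inequality suffices.

(b) One application of a maximal inequality controls all the tests together. No truncation, moderate deviation estimate or bound on the largest observation is involved.

(c) Each estimating function is a product of independent factors. Its mean vanishes under the null hypothesis because a one-dimensional integral does.

The published statement needs one correction. The kernel must vanish at the ends of its support, and its window must stay inside the unit cube after GRID's square root transformation. Proposition 2 shows that the theorem fails for every fixed choice of kernel, bandwidths and center that violates this condition, whenever $d\ge2$. With the condition in place, Theorem 1 gives both conclusions of GLP, with their threshold and their full range of signal strengths, and without their conditions on higher error moments and on $r=|R|$.

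Proposition 2 also shows that GLP's hypotheses admit unbounded $d$ only for the uniform kernel, with which GRID selects all covariates or none. Our probabilistic argument does not rely on bounded $d$ (cf. Remark 4.2). In Theorem 2 it yields the intended high dimensional result for a simplified form of GRID. Throughout, GRID means the procedure defined in Sections 3 and 4.2 of the published article; we have not had access to its supplement.

Section 2 states the two general inequalities that we use, and Section 3 describes the method. Section 4 contains the consistency theorem and Section 5 its high dimensional extension. The proofs are in Section 6.

## 2. Background and motivation

Constants do not depend on $n$ or $d$. For $z\in\mathbb R^n$, the averages of $z_t$, $|z_t|$ and $z_t^2$ are written $\bar z$, $\overline{|z|}$ and $\overline{z^2}$.

### 2.1. Empirical likelihood tests for a mean

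Owen's (1988) statistic for testing that a mean is zero is

$$\ell(z)=\inf\Big\{-2\sum_{t=1}^n\log(np_t):\ p_t>0,\ \sum_tp_t=1,\ \sum_tp_tz_t=0\Big\},\tag{2.1}$$

with $\inf\varnothing=\infty$. GRID compares it with a threshold of order $(\log n)^2$. We shall see that the null statistics are uniformly $O_p(\log n)$, whereas those carrying a signal grow like a power of $n$. The chi-squared approximation is therefore unnecessary, and the following crude bounds are enough.

**LEMMA 1.** *Let $z\in\mathbb R^n$.*

(a) *If $\bar z\ne0$, then $\ell(z)\ge\sqrt n\,|\bar z|\big/\big(\overline{z^2}\big)^{1/2}-1/2$.*

(b) *If $|\bar z|<\overline{|z|}$, then $\ell(z)\le2n\bar z^{\,2}\big/\big(\overline{|z|}^{\,2}-\bar z^{\,2}\big)$.*

Part (a) comes from the easy half of EL duality (cf. Owen (2001)). Gupta, Sethi and Agrawal (2026) obtain a Bernstein-type lower bound by the same device. We have not met part (b) elsewhere. Its advantage is that it does not involve $\max_t|z_t|$.

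### 2.2. A maximal inequality

The next lemma is a known form of Nemirovski's inequality (cf. Dümbgen et al. (2010), Lounici et al. (2011)). Its standard proof is included for completeness.

**LEMMA 2.** *If $\xi_1,\dots,\xi_n$ are independent integrable random vectors in $\mathbb R^N$, then*

$$E\max_{\nu\le N}\Big|\sum_t(\xi_{t\nu}-E\xi_{t\nu})\Big|\le\sqrt{8\log(2N)}\;E\Big(\max_{\nu\le N}\sum_t\xi_{t\nu}^2\Big)^{1/2}.$$

## 3. The GRID method

### 3.1. The estimating functions

Take a kernel $K_1$, bandwidths $h_1,\dots,h_d$ and a center $x^*\in(0,1)^d$. To detect linear effects, GRID replaces the covariates in a set $S\subset\{1,\dots,d\}$ by their square roots. Put

$$v_l=\begin{cases}(x_l-x_l^*)/h_l,&l\notin S,\\(\sqrt{x_l}-\sqrt{x_l^*})/h_l,&l\in S.\end{cases}$$

Let $G(v)=vK_1(v)$, with $G'=0$ outside the support of $K_1$, and define

$$\kappa_l=\frac{K_1(v_l)}{h_l},\qquad\dot\kappa_l=\frac{\partial\kappa_l}{\partial h_l}=-\frac{G'(v_l)}{h_l^2},\qquad\tilde\kappa_l=\frac{G(v_l)}{h_l^2}.$$

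Written out, the weights in GLP's equations (3.2), (4.2) and (4.3) are

$$q_{0j}^S=\dot\kappa_j\prod_{l\ne j}\kappa_l,\qquad q_{ij}^S=\tilde\kappa_i\,\dot\kappa_j\prod_{l\ne i,j}\kappa_l\quad(1\le i\ne j\le d).\tag{3.1}$$

For any function $q$ on $(0,1)^d$, set $z_t(q)=q(X_t)Y_t$ and $\theta(q)=Ez_1(q)$. GLP's signal parameters are the means

$$\theta_{0j}^m=\theta(q_{0j}^\varnothing),\quad\theta_{0j}^g=\theta(q_{0j}^{C^c}),\quad\theta_{ij}^m=\theta(q_{ij}^\varnothing),\quad\theta_{ij}^*=\theta(q_{ij}^{C^c\setminus\{i\}}).\tag{3.2}$$

The set $I^j$ contains $j$, whose presence is decided by the test with $i=0$. Accordingly, we read $\theta_{jj}^m$ as $\theta_{0j}^m$ and $\theta_{jj}^*$ as $\theta_{0j}^g$.

### 3.2. The selection steps

Given a threshold $\eta_n$, say that $q$ *rejects* if $\ell(z(q))>\eta_n$.

1. $\hat C$ is the set of $j$ for which $q_{0j}^\varnothing$ rejects.
2. $\hat A$ is the set of $j\notin\hat C$ for which $q_{0j}^{\hat C^c}$ rejects, and $\hat R=\hat C\cup\hat A$.
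3. For $j\in\hat R$, the set $\hat I^j$ consists of $j$ and those $i\in\hat R\setminus\{j\}$ for which $q_{ij}^S$ rejects. Here $S=\varnothing$ if $j\in\hat C$, and $S=\hat C^c\setminus\{i\}$ if $j\in\hat A$.

In Step 3 one may also test all $i\ne j$, or try both choices of $S$ and take the union. The proof covers these variants without change.

## 4. Theoretical properties

### 4.1. Assumptions

- **A1.** $h_j\ge c_1$ for all $j$, where $c_1>0$.
- **A2.** $K_1$ is a fixed symmetric probability density that vanishes outside $[-c_2,c_2]$ and is continuously differentiable on that interval. Also, $0<x_j^*-c_2h_j$ and $x_j^*+c_2h_j<1$ for all $j$.
- **A3.** $m$ is twice continuously differentiable and $\sup|m|=O(1)$.
- **A4.** $X_1$ has the uniform law on $(0,1)^d$.
- **A5.** $K_1(c_2)=0$, and $\sqrt{x_j^*}+c_2h_j\le1$ for all $j$.

Without loss of generality, $c_2$ is as small as possible. Assumptions A1, A2 and A4 are those of GLP. Their A3 bounds all derivatives up to order five, including $m$ itself (cf. their Section 4.3). Assumption A5 is the boundary condition discussed in Section 1.

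The following lemma replaces GLP's Theorems 1 and 2.

**LEMMA 3.** *Under* A1–A5, *$\theta(q)=0$ in each of the following cases:*

(i) *$q=q_{0j}^\varnothing$ and $j\notin C$;*

(ii) *$q=q_{0j}^S$ and $j\in U$;*

(iii) *$q=q_{ij}^S$, $i\notin S$ and $\partial_i\partial_jm\equiv0$.*

### 4.2. Consistency of selection and structure discovery

Let $K_H(u)=\prod_lh_l^{-1}K_1(u_l/h_l)$. GLP's condition (4.5) reads

$$EK_H^{2\omega}(X_1-x^*)\big/\big[EK_H^2(X_1-x^*)\big]^\omega=O(1).\tag{4.1}$$

**THEOREM 1.** *Assume* A1–A5, *and* (4.1) *for some $\omega>1$. Let $\eta_n=2a(\log n)^2$ with $a>0$, and fix $c>0$ and $k\in[0,1/2)$.*

(a) (VARIABLE SELECTION). *If $|\theta_{0j}^m|\ge cn^{-k}$ for all $j\in C$ and $|\theta_{0j}^g|\ge cn^{-k}$ for all $j\in A$, then $P(\hat R=R)\to1$.*

(b) (STRUCTURE DISCOVERY). *If $|\theta_{ij}^m|\ge cn^{-k}$ for all $j\in C$, $i\in I^j$, and $|\theta_{ij}^*|\ge cn^{-k}$ for all $j\in A$, $i\in I^j$, then*

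$$P\big(\hat C=C,\ \hat A=A,\ \hat I^j=I^j\text{ for all }j\in R\big)\to1.$$

GLP assume in addition that $d=O(n^a)$, that $\omega>a+1$ and $E|\varepsilon_1|^{2\omega}<\infty$, and that $r=O(n^\gamma)$ with $\gamma<\min\{1,a\}$ in (a) and $\gamma<\min\{1,a/2\}$ in (b).

The probabilistic content of the theorem is the following statement, which holds in any dimension.

**PROPOSITION 1.** *In model* (1.1), *let $\mathcal Q=\mathcal Q_n$ be a nonrandom family of $N$ functions, and put $V_n=\max_{q\in\mathcal Q}n^{-1}\sum_tz_t(q)^2$. Suppose that, for some constant $b>0$,*

$$EV_n=O(1),\qquad\min_{q\in\mathcal Q}E|q(X_1)|\ge b.\tag{4.2}$$

*Fix $c>0$ and $k\in[0,1/2)$, and suppose that $\log(2N)=o(\eta_n)$ and $\eta_n=o(n^{1/2-k})$. Then, with probability tending to one, no $q\in\mathcal Q$ with $\theta(q)=0$ rejects, and every $q\in\mathcal Q$ with $|\theta(q)|\ge cn^{-k}$ rejects.*

REMARK 4.1. The terms $i=j$ in Theorem 1(b) cannot be discarded. The function $m(x)=(x_1-x_1^*)^3$ has no interactions, and $\theta_{01}^m=0$ by parity. By Proposition 1, $\hat C$ then misses the first covariate with probability tending to one.

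REMARK 4.2. We shall verify (4.2) by bounding the weights. The purpose of (4.1) in GLP is only to bound moments of the normalized weights (cf. their Remark 4.2), and that information also gives (4.2), with their exponents. Suppose that $Eq(X_1)^2=1$ and $E|q(X_1)|^{2\omega}\le B$ for all $q\in\mathcal Q$, and that $N=O(n^a)$, $\omega>a+1$ and $E|\varepsilon_1|^{2\omega}<\infty$. Hölder's inequality gives $E|q(X_1)|\ge B^{-1/(2\omega-2)}$. By A3, $M=\max_{t,q}z_t(q)^2$ satisfies $EM\le(EM^\omega)^{1/\omega}=O(n^{(a+1)/\omega})$. Lemma 2, applied to the squares, yields

$$EV_n\le O(1)+E\sqrt{8\log(2N)MV_n/n}\le O(1)+4\log(2N)\,EM/n+EV_n/2.$$

Hence $EV_n=O(1)$. This absorption step is standard (cf. Chernozhukov, Chetverikov and Kato (2015)).

### 4.3. Necessity of the boundary condition

**PROPOSITION 2.** *Assume* A1, A2 *and* A4.

(a) *Let $d\ge2$, the bandwidths and $x^*$ be fixed, and suppose that* A5 *fails. Then there is a quadratic $m$ for which, with standard normal errors, all hypotheses of Theorem 3 of GLP hold and $P(\hat R=R)\to0$.*

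(b) *If* (4.1) *holds for some $\omega>1$ and $d$ is unbounded, then $K_1$ is the uniform kernel. For the uniform kernel, $\hat R$ is always $\varnothing$ or $\{1,\dots,d\}$.*

Thus A5 cannot be removed, and a valid theorem for unbounded $d$ requires a change in the hypotheses or in the method.

## 5. An extension to unbounded dimension

The obstacle is the product over $l$ in (3.1), which discards an observation as soon as one coordinate leaves its window. That product plays no part in Lemma 3. Define the *marginal GRID* by the steps of Section 3.2, with

$$q_{0j}^S=\dot\kappa_j,\qquad q_{ij}^S=\tilde\kappa_i\,\dot\kappa_j.\tag{5.1}$$

This is in the spirit of the marginal kernel tests of Chang, Tang and Wu (2016) and the coefficient thresholding of Comminges and Dalalyan (2012). The signals (3.2) are now computed from (5.1), so they average the remaining covariates over the whole cube.

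**THEOREM 2.** *Assume* A1–A5, *and fix $c>0$ and $k\in[0,1/2)$. If $\log(2d)=o(\eta_n)$ and $\eta_n=o(n^{1/2-k})$, then statements* (a) *and* (b) *of Theorem 1 hold for the marginal GRID.*

In particular, the threshold $2a(\log n)^2$ works for every polynomial dimension. A threshold $n^\tau$ with $0<\tau<1/2-k$ allows $\log d=o(n^\tau)$. In both cases the errors need only a finite variance.

EXAMPLE 5.1. Let $K_1(c_2)=0$, $x_l^*=1/2$ and $h_l=h$, where $h$ is fixed and $c_2h\le1-2^{-1/2}$. Take

$$m(x)=s^{-1}\sum_{l=1}^sx_{2l-1}^2x_{2l},\qquad s=\lfloor n^\gamma\rfloor,\quad0\le\gamma<1/2,\quad d\ge2s.$$

Put $\mu_2=\int v^2K_1(v)\,dv$. For odd $j<2s$, integration by parts gives

$$\big(\theta_{0j}^m,\ \theta_{0,j+1}^g,\ \theta_{j+1,j}^m,\ \theta_{j,j+1}^*\big)=\frac{h\mu_2}{s}\big(1,\ 2\sqrt2,\ 2\mu_2,\ 6\sqrt2\,\mu_2\big).$$

Theorem 2 therefore applies with $k=\gamma$, and both $d$ and $r=2s$ may grow polynomially.

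## 6. Proofs

### 6.1. Proofs of the lemmas

PROOF OF LEMMA 1. (a) Take $\lambda=\operatorname{sgn}(\bar z)\big/\big(2(n\overline{z^2})^{1/2}\big)$, so that $|\lambda z_t|\le1/2$. For any $p$ admissible in (2.1), the positive numbers $np_t(1+\lambda z_t)$ have average one, so their product is at most one. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$-2\sum_t\log(np_t)\ge2\sum_t\log(1+\lambda z_t)\ge2n\big(\lambda\bar z-\lambda^2\overline{z^2}\big)=\frac{\sqrt n\,|\bar z|}{(\overline{z^2})^{1/2}}-\frac12.$$

(b) The sums of the positive and negative parts of the $z_t$ are $s_\pm=n(\overline{|z|}\pm\bar z)/2>0$. Put $w_t=1/s_+$ for the $n_+$ indices with $z_t>0$, and $w_t=1/s_-$ for the others. Then $\sum_tw_tz_t=1-1=0$, so $p_t=w_t/\sum_uw_u$ is admissible. Since $\log x\le x-1$,

$$\frac{\ell(z)}2\le\frac1n\sum_{t,u}\Big(\frac{w_u}{w_t}-1\Big)=\frac{n_+(n-n_+)}n\cdot\frac{(s_+-s_-)^2}{s_+s_-}\le\frac{n\bar z^{\,2}}{\overline{|z|}^{\,2}-\bar z^{\,2}}.\qquad\square$$

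PROOF OF LEMMA 2. Let $\xi'$ be an independent copy of $\xi$, and let $e_1,\dots,e_n$ be independent fair signs. By Jensen's inequality and symmetry, the left side is at most

$$E\max_\nu\Big|\sum_te_t(\xi_{t\nu}-\xi'_{t\nu})\Big|\le2E\max_\nu\Big|\sum_te_t\xi_{t\nu}\Big|.$$

Let $D$ be the conditional mean of the last maximum given $\xi$, and let $W=\max_\nu\sum_t\xi_{t\nu}^2$. Jensen's inequality and $\cosh x\le\exp(x^2/2)$ give $\exp(\lambda D)\le2N\exp(\lambda^2W/2)$ for every $\lambda>0$. Optimizing over $\lambda$ gives $D\le\sqrt{2W\log(2N)}$. $\square$

PROOF OF LEMMA 3. Evaluate all factors at $X_1$, so that the $v_l$ are independent. By A2, A4 and A5, the density of $v_l$ on the whole of $[-c_2,c_2]$ is

$$h_l\quad(l\notin S),\qquad2h_l\big(\sqrt{x_l^*}+h_lv\big)\quad(l\in S).\tag{6.1}$$

Both are affine in $v$. Since $G$ is odd and $K_1(c_2)=0$,

$$\int G(v)\,dv=0,\qquad\int vG'(v)\,dv=0,\qquad\int G'(v)\,dv=2c_2K_1(c_2)=0.$$

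Hence $E\dot\kappa_l=0$ for all $l$, and $E(\dot\kappa_lX_{1l})=E\tilde\kappa_l=0$ for $l\notin S$.

Now $\theta(q)=E[q(X_1)m(X_1)]$. In case (i), $m$ is affine in $x_j$, and in case (ii) it is constant in $x_j$. In both cases the integral over $x_j$ vanishes. In case (iii), with the other coordinates held fixed, $m=f(x_i)+g(x_j)$. The first term is annihilated by $\dot\kappa_j$ and the second by $\tilde\kappa_i$. $\square$

### 6.2. Proofs of the consistency results

PROOF OF PROPOSITION 1. For every real $y$,

$$E|y+\varepsilon_1|\ge\max\{|y|,\,E|\varepsilon_1|-|y|\}\ge E|\varepsilon_1|/2.$$

Conditioning on $X_1$ gives $E|z_1(q)|\ge4\delta$ for all $q\in\mathcal Q$, where $\delta=bE|\varepsilon_1|/8>0$.

Let $\Delta$ be the largest absolute difference between sample mean and expectation among the $2N$ variables $z_t(q)$ and $|z_t(q)|$. Lemma 2 gives

$$E\Delta\le\sqrt{8\log(4N)\,EV_n/n}.$$

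Thus $n\Delta^2=o_p(\eta_n)$, and so $\Delta=o_p(n^{-k})$. We may therefore work on the event $\Delta\le\min\{\delta,cn^{-k}/2\}$.

If $\theta(q)=0$, then $z=z(q)$ satisfies $|\bar z|\le\Delta\le\delta$ and $\overline{|z|}\ge3\delta$. By Lemma 1(b),

$$\ell(z)\le n\Delta^2/(4\delta^2)=o_p(\eta_n).$$

If $|\theta(q)|\ge cn^{-k}$, then $|\bar z|\ge cn^{-k}/2$. By Lemma 1(a),

$$\ell(z)\ge cn^{1/2-k}\big/\big(2\sqrt{V_n}\big)-1/2,$$

which exceeds $\eta_n$ with probability tending to one because $V_n=O_p(1)$. Neither bound depends on $q$. $\square$

PROOF OF THEOREMS 1 AND 2. *Step 1: each weight has a bounded number of factors.* This is clear for (5.1). For (3.1), let $T$ be uniform on $[-c_2,c_2]$ and put $\rho=EK_1^{2\omega}(T)/[EK_1^2(T)]^\omega$. By a change of variables, and because $2c_2h_l<1$, the ratio in (4.1) equals

$$\prod_{l=1}^d\rho\,(2c_2h_l)^{1-\omega}\ge\rho^d.\tag{6.2}$$

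By A5, $K_1$ is not constant on $[-c_2,c_2]$, so Jensen's inequality gives $\rho>1$. Hence $d=O(1)$ in this case.

*Step 2: condition* (4.2). Let $\mathcal Q$ be the nonrandom family of all the weights in (3.2), so that $N\le2d^2$. Since $c_1\le h_l<1/(2c_2)$, the factors $\kappa_l$, $\dot\kappa_l$ and $\tilde\kappa_l$ are uniformly bounded. Their mean absolute values are also bounded away from zero. Indeed, $|K_1|$, $|G'|$ and $|G|$ are even with positive integrals, so only the constant term in (6.1) contributes, and that term is at least $\min\{c_1,2c_1^2c_2\}$.

By Step 1 and independence, there are constants $B,b>0$ with $|q|\le B$ and $E|q(X_1)|\ge b$ for all $q\in\mathcal Q$. Also $EV_n\le B^2EY_1^2=O(1)$. Proposition 1 therefore applies under the hypotheses of either theorem.

*Step 3: recovery.* Work on the event in Proposition 1. Lemma 3 holds for (5.1) as well, since its proof does not use the form of the factors $\kappa_l$. Case (i) of the lemma and the signal condition on $C$ give $\hat C=C$. Every later test of the procedure then belongs to $\mathcal Q$. Case (ii) and the signal condition on $A$ give $\hat A=A$, which proves (a). The hypotheses of (b) include those of (a), through the terms $i=j$. Case (iii) and the conditions for $i\ne j$ then give $\hat I^j=I^j$ for every $j\in R$. $\square$

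### 6.3. Proof of Proposition 2

(a) Relabel the covariates so that A5 fails for $j=2$. Take $m(x)=\beta+x_1^2$ with $\beta>0$, so that $R=C=I^1=\{1\}$. Since nothing depends on $n$, the only hypothesis of GLP that needs checking is $\theta_{01}^m\ne0$.

For every $S$, $\theta(q_{02}^S)$ is a positive multiple of $E\dot\kappa_2$. By Lemma 1(a) and the law of large numbers, $q_{02}^S$ thus rejects with probability tending to one whenever $E\dot\kappa_2\ne0$.

Suppose first that $K_1(c_2)>0$. For $S=\varnothing$ we have $E\dot\kappa_l=-2c_2K_1(c_2)/h_l\ne0$ for all $l$. Hence $\theta_{01}^m\ne0$ for large $\beta$, and $P(2\in\hat C)\to1$.

Suppose next that $K_1(c_2)=0$. Then $\theta_{01}^m=2h_1\mu_2>0$, and the failure of A5 means that $u=(1-\sqrt{x_2^*})/h_2$ lies in $(0,c_2)$. For $2\in S$, the density (6.1) of $v_2$ is cut off at $u$, and integration by parts gives

$$E\dot\kappa_2=-\frac2{h_2}\int_{-c_2}^uG'(v)\big(\sqrt{x_2^*}+h_2v\big)\,dv=-\frac{2G(u)}{h_2}-2\int_u^{c_2}G(v)\,dv<0.$$

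The inequality is strict because $c_2$ is minimal. There are finitely many sets $S$. So, with probability tending to one, the second covariate enters $\hat A$ unless it is already in $\hat C$. In both cases $P(\hat R=R)\to0$.

(b) Inequality (6.2) does not use A5. Unbounded $d$ therefore forces $\rho=1$, which means that $K_1$ is constant on $[-c_2,c_2]$. In that case $\dot\kappa_j=-\kappa_j/h_j$, so $q_{0j}^S=-h_j^{-1}\prod_l\kappa_l$. The statistic $\ell$ is unchanged when its argument is multiplied by a nonzero constant. Hence each of the first two selection steps makes the same decision for all $j$. $\square$
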